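# Hard-Thresholding Meets Full Stationarity: The Sparsity–Episode Trade-off of Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies with hard-thresholding learn a policy with $k$ non-zero parameters out of $d$, even from discontinuous rewards. Gao et al. (2024) bound the cost of reaching an $\varepsilon$-stationary point by $O(d^3\varepsilon^{-6})$ episodes. Their criterion, however, only measures the gradient on the retained coordinates. In the same setting, we show how to find a $k$-sparse policy at which the *entire* gradient of the smoothed fitness has norm at most $\varepsilon$. In high dimension, this is possible for all bounded rewards precisely when $k\gtrsim\sqrt d/\varepsilon$, up to logarithms. From that threshold up to $k\asymp\varepsilon^2d$, the optimal number of episodes is $\widetilde\Theta\big((d/k)^2\varepsilon^{-4}\big)$. The upper bound uses a randomized thresholding operator that matches moments. The lower bound holds for every adaptive randomized algorithm that learns from returns.

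## 1 Introduction

Natural Evolution Strategies (NES) train a policy from the returns of randomly perturbed copies of it [Wierstra et al., 2014; Salimans et al., 2017]. To obtain sparse policies, Gao et al. [2024] introduced NESHT, which keeps the $k$ largest parameters after every update. Suppose that the fitness is bounded by $B$, returns have variance at most $C$, and perturbations have standard deviation $\sigma$. Their main theorem reaches an $\varepsilon$-stationary point of the constrained smoothed problem with
$$O\!\left(\frac{d^3B^4C}{\sigma^6\varepsilon^6}\right)\ \text{episodes}.$$

This guarantee says nothing about the discarded parameters, so the policy may ignore features that would improve it quickly. We ask whether a sparse policy can be stationary with respect to all $d$ parameters, and how many episodes it takes to find one.

Write $\eta=\sigma\varepsilon/B$ for the relative accuracy. We prove three results.

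1. If $k\ge\widetilde\Omega(\sqrt d\,\eta^{-1}+\eta^{-4})$, a $k$-sparse policy with full gradient norm at most $\varepsilon$ can be found with
$$\widetilde O\!\left(\Big(1+\frac C{B^2}\Big)\Big(\frac{d^2}{k^2\eta^4}+\frac d{k\eta^6}\Big)\right)\ \text{episodes}$$
(Theorem 1). This strengthens the conclusion of Gao et al. and lowers its cost.
2. With a smaller budget $k$, the gradient can still be made small on every set of $s$ coordinates at once, for $s$ up to order $k^2\eta^4$ (Theorem 2).
3. The sparsity threshold $\sqrt d/\eta$ and the episode count $d^2/(k^2\eta^4)$ are both necessary, the latter up to a logarithm (Theorem 3).

## 2 Preliminaries

**Markov decision process.** A policy with parameter $\theta\in\mathbb R^d$ generates a trajectory $\tau$ with total reward $f_\tau(\theta)$. In one *episode*, the learner chooses $z\in\mathbb R^d$ and observes a fresh draw of $f_\tau(z)$, whose law depends measurably on $z$. As in NESHT, only returns are observed, and the evaluated parameters may be dense.

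**Notation.** The symbol $\epsilon$ denotes a standard Gaussian vector, and $\|\cdot\|$ is the Euclidean norm. The operator $\operatorname{trunc}(x,s)$ keeps the $s$ entries of largest magnitude, and $\|x\|_{(s)}=\|\operatorname{trunc}(x,s)\|$. For $v>0$, let
$$P_v\phi(x)=\mathbb E\,\phi(x+\sqrt v\,\epsilon).$$
Tildes hide powers of $\log(2d/\eta)$.

## 3 Decision-Making with Sparse Stationary Policies

### 3.1 The objective function

**Fitness score.** The fitness $F(\theta)=\mathbb E_\tau f_\tau(\theta)$ may be discontinuous. Stationarity therefore refers to its smoothing $F_\sigma=P_{\sigma^2}F$.

**$L_0$-constrained stationarity.** Let $\mathbb 1_{L_0(k)}$ be zero on $k$-sparse vectors and $+\infty$ elsewhere, and let $\hat\partial$ be the Fréchet subdifferential. The criterion of Gao et al. is
$$\mathbb E\,\operatorname{dist}\big(0,\hat\partial(-F_\sigma+\mathbb 1_{L_0(k)})(\hat\theta)\big)\le\varepsilon. \tag{1}$$
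We require instead
$$\|\hat\theta\|_0\le k\quad\text{and}\quad \mathbb E\|\nabla F_\sigma(\hat\theta)\|\le\varepsilon. \tag{2}$$
At a feasible point, $-\nabla F_\sigma$ belongs to the subdifferential, so (2) implies (1).

**Why the full gradient?** Near a point with support $S$ of size $k$, the feasible set is a coordinate subspace. The distance in (1) is then $\|\nabla_SF_\sigma\|$. For a uniformly random $S$, Lemma 1 below gives
$$\mathbb E\|\nabla_SF_\sigma(0)\|^2=\frac kd\|\nabla F_\sigma(0)\|^2\le\frac{kB^2}{d\sigma^2}.$$
Hence, when $k<\eta^2d$, placing tiny entries on a random support satisfies (1) without running a single episode. This is the regime in which our bounds for (2) match.

### 3.2 Our proposal: NES with moment-matched thresholding

**Units and scores.** We assume $\eta\le1$, since otherwise $\hat\theta=0$ satisfies (2). Algorithms, lemmas and proofs measure parameters in units of $\sigma$ and returns in units of $B$. In these units $|F|\le1$, the smoothed fitness is $u=P_1F$, and the target accuracy is $\eta$. Throughout,
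$$J=13/\eta,\qquad N=\max\{1,\lceil C/B^2\rceil\}.$$
A *score* $y$ at $z$ is the average of $N$ returns at $z$. It satisfies $\mathbb Ey=F(z)$ and $\mathbb Ey^2\le2$.

**Thresholding operator.** Fix $p,\lambda\in(0,\frac12]$ and an integer $m\ge2$. Let $\mu$ be the law of a variable that equals $0$ with probability $1-p$ and $\lambda\cos\Theta$ otherwise, where $\Theta$ is uniform on $[0,2\pi]$.

For each real $x$, Lemma 2 provides a law $\kappa_x$ with the same first $m$ moments as $\mu$. When $x$ is small, $\kappa_x$ puts most of its mass at $-x$. For a vector $x$, define moment-matched hard-thresholding by
$$\operatorname{MHT}(x)=x+\xi',\qquad \xi'_i\sim\kappa_{x_i}\ \text{independently}.$$
This operator sets most small entries exactly to zero. Yet, after Gaussian smoothing, it is nearly indistinguishable from adding noise $\xi\sim\mu^{\otimes d}$.

**NES.** The law of $\xi$ does not depend on $x$, so we can add this noise during training. We thus optimize the smoothing of
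$$\phi(z)=\mathbb E_{\xi\sim\mu^{\otimes d}}F(z+\xi).$$
Each NES update also injects noise into the iterate. We subtract the corresponding variance from the search distribution.

> **Algorithm 1: NES-MHT**
>
> **Input:** $k,p,\lambda,m,T$. Set $\alpha=J^2/T$ and $h=J^4/T$.
>
> Make up to $m$ independent attempts, each as follows.
>
> 1. Set $x_0=0$ and $v_0=1+16h$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $\epsilon_t\sim\mathcal N(0,I)$ and $\xi_t\sim\mu^{\otimes d}$.
>    - Obtain a score $y_t$ at $x_t+\sqrt{v_t}\,\epsilon_t+\xi_t$.
>    - Let $\rho_t$ be $\alpha y_t$ clipped to $[-\frac12,\frac12]$.
>    - Set $x_{t+1}=x_t+\rho_t\sqrt{v_t}\,\epsilon_t$ and $v_{t+1}=(1-\rho_t^2)v_t$.
> 3. Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. If $v_{\hat t}<1$, the attempt fails. Otherwise set $x=x_{\hat t}+\sqrt{v_{\hat t}-1}\,\epsilon$ with a fresh $\epsilon$.
> 4. Draw $\theta=\operatorname{MHT}(x)$. If $\|\theta\|_0\le k$, return $\hat\theta=\theta$. Otherwise the attempt fails.
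>
> If every attempt fails, return $\hat\theta=0$.

**Relation to earlier work.** The closest result is that of Gao et al. [2024]. Other analyses of zeroth-order hard-thresholding assume restricted strong convexity and smoothness [de Vazelhes et al., 2022; Yuan et al., 2026]. Variance-reduced parameter exploration has an $\varepsilon^{-3}$ rate [Xu et al., 2020], but it gives no sparsity guarantee and depends on the variance of the gradient estimator, which is of order $d$ here. The weakness of optimality conditions restricted to the support is discussed by Beck and Eldar [2013].

Several of our tools are borrowed. Unbiased random sparsification goes back to Maurey; see Shalev-Shwartz et al. [2010] for its use in optimization. The scale $\sqrt d$ is familiar from the detection of sparse Gaussian means [Ingster, 1997; Baraud, 2002]. Matching moments to make Gaussian mixtures indistinguishable is a standard lower-bound technique [Cai and Low, 2011], which we use inside an algorithm. Maximizing an atom under moment constraints is a classical problem [Karlin and Studden, 1966].

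The training stage is auxiliary and rests on Mehler's formula. For related ideas, see Iwakiri et al. [2022] on updating the smoothing radius through the heat equation, and Hoy et al. [2026] on the diffusive part of the update.

## 4 Convergence Analysis

We show that thresholding a vector of moderate norm gives a sparse vector with almost the same gradient. We then show that training finds a stationary point of moderate norm.

### 4.1 Assumptions

**Assumption 1 (Bounded fitness).** For all $\theta$, $|F(\theta)|\le B$.

**Assumption 2 (Bounded variance).** For all $\theta$, $\mathbb E_\tau|f_\tau(\theta)-F(\theta)|^2\le C$.

**Remark 1.** Gao et al. state the variance bound at the iterates, but their proof applies it at Gaussian perturbations of the iterates. We therefore state it on all of $\mathbb R^d$. Individual returns may be unbounded, and $F$ need not have any sparse structure.

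### 4.2 Smoothness

**Lemma 1.** *Let $\psi:\mathbb R^d\to[-1,1]$ be measurable.*

*(a) For all $x$ and $v>0$, $\|\nabla P_v\psi(x)\|\le v^{-1/2}$ and $\|\nabla^2P_v\psi(x)\|_{\mathrm F}\le\sqrt2/v$.*

*(b) There are measurable functions $a_i\ge0$ with $\sum_{i=1}^d a_i(x)\le2$ such that, for all $x$, $i$ and $|r|\le1$,*
$$\|\nabla P_1\psi(x+re_i)-\nabla P_1\psi(x)\|^2\le7r^2a_i(x).$$

*Proof.* See Appendix A.2.

A smoothness constant independent of $d$ is known; see, for example, Cho and Han [2026]. We need the stronger fact that the sensitivities to the individual coordinates have a bounded *sum*.

### 4.3 Error of the thresholding operator

**Lemma 2.** *For every $x\in\mathbb R$ there is a probability measure $\kappa_x$ on $[-\lambda,\lambda]$, depending measurably on $x$, that has the same first $m$ moments as $\mu$ and satisfies*
$$\kappa_x(\{-x\})\ge1-p-\frac{m^3x^2}{p\lambda^2}.$$

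*Proof.* See Appendix A.3.

**Lemma 3.** *Suppose that $b:=p\sqrt{d\,2^{-m}}\le1$. For every $x\in\mathbb R^d$, the vector $\theta=\operatorname{MHT}(x)$ satisfies*
$$\mathbb E\|\theta\|_0\le pd+\frac{m^3\|x\|^2}{p\lambda^2},$$
$$\|\mathbb E\nabla u(\theta)-\nabla P_1\phi(x)\|\le2b,\qquad \mathbb E\|\nabla u(\theta)-\mathbb E\nabla u(\theta)\|^2\le28p\lambda^2 .$$

*Proof.* See Appendix A.4.

**Advantage of matching moments.** The operator moves its input a long way, since $\mathbb E\|\theta-x\|^2=dp\lambda^2/2$. A bound based on Lipschitz smoothness alone would pay this factor $d$. In Lemma 3, the variance does not involve $d$, and the bias decays exponentially in $m$.

### 4.4 Convergence rate

**Lemma 4.** *Let $T\ge16J^6$. In one attempt of Algorithm 1, the event $\mathcal A=\{v_{\hat t}\ge1\}$ has probability at least $3/4$, and*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\nabla P_1\phi(x)\|^2\big]\le\frac5{J^2},\qquad \mathbb E\big[\mathbf 1_{\mathcal A}\|x\|^2\big]\le18J^2+\frac{24J^4d}T .$$

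*Proof.* See Appendix A.5.

Longer training reduces the bound on $\|x\|$, and by Lemma 3 a smaller norm allows a sparser output. This is the source of the trade-off.

**Theorem 1.** *Under Assumptions 1 and 2, let $1\le k\le d$ and define*
$$m=\Big\lceil2\log_2\Big(2+\frac{kJ}{\sqrt d}\Big)\Big\rceil,\qquad \Lambda=\max\Big\{\frac{32d}k,\ J^2\Big\}.$$
*Suppose that*
$$k\ge288\,m^3\Lambda J^2. \tag{3}$$
*Run Algorithm 1 with $p=k/(8d)$, $\lambda=(p\Lambda)^{-1/2}$ and $T=\lceil384\,m^3\Lambda J^4d/k\rceil$. Its output is always $k$-sparse and satisfies*
$$\mathbb E\|\nabla F_\sigma(\hat\theta)\|^2\le\varepsilon^2 .$$
*The number of episodes is at most*
$$mNT=O\!\left(m^4\Big(1+\frac C{B^2}\Big)\Big(\frac{d^2}{k^2\eta^4}+\frac d{k\eta^6}\Big)\right).$$
*For a universal constant $c$, condition (3) holds whenever*
$$k\ge c\left(\frac{\sqrt d}{\eta}\log^{3/2}\frac2\eta+\frac1{\eta^4}\log^3\frac2\eta\right).$$

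*Proof.* See Appendix A.6.

**Remark 2 (Overall complexity).** Condition (3) implies $T\le2dJ^2$. The whole run therefore costs at most $O\big(m\,d(B^2+C)/(\sigma\varepsilon)^2\big)$ episodes. Up to a factor $O(m)$, this is no more than the cost of *one iteration* of NESHT with the parameters prescribed by Gao et al.

### 4.5 Smaller sparsity budgets

Below the threshold, (2) may have no solution. We can still control the gradient along all $s$-sparse directions, by thresholding at every iteration. Let $\operatorname{round}(\cdot)$ independently replace each entry by one of its two neighboring multiples of $1/J$, preserving its mean. Entries already on this grid are unchanged.

> **Algorithm 2: NES with thresholded and rounded updates**
>
> **Input:** $k,s$. Set $T=\lceil J^2\rceil$ and $n=\lceil256\,sJ^2\log^2(2d)\rceil$.
>
> Make up to $\lceil2\log_2J\rceil$ independent attempts, each starting from $\theta_0=0$.
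>
> 1. For $t=0,\dots,T-1$, obtain scores $y_i$ at $\theta_t+\epsilon_i$ for $n$ fresh Gaussian vectors, and set
> $$\hat g_t=\frac1n\sum_{i=1}^ny_i\epsilon_i,\qquad w_t=\operatorname{trunc}(\hat g_t,s),\qquad\theta_{t+1}=\theta_t+\operatorname{round}(w_t/2).$$
> 2. Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. Return $\hat\theta=\theta_{\hat t}$ if it is $k$-sparse.
>
> If no attempt returns, return $\hat\theta=0$.

**Theorem 2.** *Under Assumptions 1 and 2, let $1\le s\le d$ and $k\ge16\sqrt s\,J^2$. Algorithm 2 returns a $k$-sparse $\hat\theta$ with*
$$\mathbb E\max_{|S|\le s}\|\nabla_SF_\sigma(\hat\theta)\|^2\le\varepsilon^2,$$
*using $O\big((1+C/B^2)\,s\,\eta^{-4}\log^2(2d)\log(2/\eta)\big)$ episodes.*

*Proof.* See Appendix A.7.

Criterion (1) controls one set of $k$ coordinates. At fixed accuracy, Theorem 2 controls every set of up to order $k^2$ coordinates simultaneously.

## 5 Lower Bounds

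Two questions remain: whether fewer non-zero parameters could suffice, and whether fewer episodes could suffice.

**Theorem 3.** *Let $B,\sigma>0$, $C\ge0$ and $0<\eta\le1/40$.*

*(a) Let $1\le s\le d$ and $k\le\min\{s/2,\ \sqrt s/(15\eta)\}$. There is an instance satisfying Assumptions 1 and 2 on which $\|\nabla F_\sigma(\theta)\|_{(s)}>\varepsilon$ for every $k$-sparse $\theta$.*

*(b) Let $1\le k\le d/2$. Consider any adaptive randomized algorithm that outputs a $k$-sparse $\hat\theta$ after at most*
$$M=10^{-6}\Big(1+\frac C{B^2}\Big)\frac{d^2}{k^2\eta^4\log(ed/k)}$$
*episodes. There is an instance satisfying Assumptions 1 and 2 on which $\mathbb E\|\nabla F_\sigma(\hat\theta)\|>\varepsilon$.*

*Proof.* See Appendix A.8.

Part (a) shows that the order $s\asymp k^2$ in Theorem 2 is optimal at fixed accuracy. Taking $s=d$ and comparing both parts with Theorem 1 gives the following.

**Corollary 1.** *Let $\eta\le1/40$.*

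*(a) If $d\ge\eta^{-6}\log^3(2/\eta)$, the least $k$ for which (2) is solvable on every instance lies between $\sqrt d/(15\eta)$ and $O\big(\sqrt d\,\eta^{-1}\log^{3/2}(2/\eta)\big)$.*

*(b) If (3) holds and $k\le\eta^2d$, the optimal worst-case number of episodes for (2) is*
$$\widetilde\Theta\!\left(\frac{d^2}{k^2}\cdot\frac{B^2(B^2+C)}{\sigma^4\varepsilon^4}\right).$$

## 6 Conclusion

For bounded rewards in high dimension, about $\sqrt d/\eta$ non-zero parameters suffice to make the full smoothed gradient small. Beyond this threshold, the optimal number of episodes decreases quadratically in $k$ until $k$ reaches $\eta^2d$.

Two polynomial gaps remain. For $\eta^2d<k\le d/2$, our episode bounds differ by a factor of up to $\widetilde O(\eta^{-2})$. The sparsity required by Theorem 2 exceeds the bound $\sqrt s/\eta$ of Theorem 3(a) by a factor of order $1/\eta$. Our guarantees concern Algorithms 1 and 2, not unmodified NESHT. The constants are large, and we make no empirical claim.

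## A Appendix

### A.1 Standard tools

**Hermite expansions** [Janson, 1997]. Let $H_j$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. Then
$$e^{rz-r^2/2}=\sum_{j\ge0}\frac{r^j}{\sqrt{j!}}H_j(z). \tag{4}$$
Consequently, if a bounded real variable $X$ is added to an independent standard Gaussian, the sum has density
$$\sum_{j\ge0}\frac{\mathbb E[X^j]}{\sqrt{j!}}H_j \tag{5}$$
with respect to $\mathcal N(0,1)$.

For bounded measurable $G$ on $\mathbb R^d$, let $G_j$ be its Hermite component of total degree $j$. Then $G_0=\mathbb EG(\epsilon)$, $G_1(z)=\langle\mathbb E[G(\epsilon)\epsilon],z\rangle$ and $\sum_j\mathbb EG_j(\epsilon)^2=\mathbb EG(\epsilon)^2$. Mehler's formula states that
$$\mathbb E\,G\big(\rho z+\sqrt{1-\rho^2}\,\epsilon\big)=\sum_{j\ge0}\rho^jG_j(z). \tag{6}$$
It holds for every $z$ and every $|\rho|<1$, because for fixed $(z,\rho)$ the Hermite series of the Mehler kernel converges in Gaussian $L^2$.

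**Variance inequalities** [Boucheron et al., 2013, Chapter 3]. For a random vector, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The following are obtained by summing the scalar inequalities over components.

- Gaussian Poincaré: for a smooth Lipschitz map $\Phi$, $\operatorname{Var}\Phi(\epsilon)\le\mathbb E\|\nabla\Phi(\epsilon)\|_{\mathrm F}^2$.
- Efron–Stein: if $X$ has independent entries and $X^{(i)}$ resamples entry $i$, then $\operatorname{Var}\Phi(X)\le\frac12\sum_i\mathbb E\|\Phi(X^{(i)})-\Phi(X)\|^2$ for bounded $\Phi$.

**Nemirovski's inequality** [Dümbgen et al., 2010]. Independent centered vectors in $\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le8\log(2d)\sum_i\mathbb E\|X_i\|_\infty^2. \tag{7}$$

**Divergences.** The $L^1$ distance between two densities is at most $\sqrt{\chi^2}$. The Kullback–Leibler divergence is at most $\chi^2$. The quantity $1+\chi^2$ is multiplicative over product measures.

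### A.2 Proof of Lemma 1

(a) Differentiating the Gaussian density gives, for a unit vector $w$ and a symmetric matrix $A$,
$$\langle\nabla P_v\psi(x),w\rangle=v^{-1/2}\,\mathbb E\big[\psi(x+\sqrt v\epsilon)\langle\epsilon,w\rangle\big],$$
$$\langle\nabla^2P_v\psi(x),A\rangle=v^{-1}\,\mathbb E\big[\psi(x+\sqrt v\epsilon)(\epsilon^\top A\epsilon-\operatorname{tr}A)\big].$$
Apply Cauchy–Schwarz, using $\mathbb E\langle\epsilon,w\rangle^2=1$ and $\mathbb E(\epsilon^\top A\epsilon-\operatorname{tr}A)^2=2\|A\|_{\mathrm F}^2$.

(b) Let $\Psi=\nabla P_{1/2}\psi$. Then $\|\Psi\|^2\le2$ and $\nabla P_1\psi(x)=\mathbb E\Psi(x+\epsilon/\sqrt2)$. Define
$$c_{ij}=\mathbb E\big[\Psi(x+\epsilon/\sqrt2)H_j(\epsilon_i)\big],\qquad a_i(x)=\sum_{j\ge1}\|c_{ij}\|^2 .$$
The functions $H_j(\epsilon_i)$, for $i\le d$ and $j\ge1$, are orthonormal. Bessel's inequality thus gives $\sum_ia_i(x)\le2$.

By a Gaussian change of measure and (4),
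$$\nabla P_1\psi(x+re_i)-\nabla P_1\psi(x)=\mathbb E\Big[\Psi(x+\epsilon/\sqrt2)\big(e^{\sqrt2r\epsilon_i-r^2}-1\big)\Big]=\sum_{j\ge1}\frac{(\sqrt2r)^j}{\sqrt{j!}}c_{ij}.$$
By Cauchy–Schwarz, the squared norm is at most $(e^{2r^2}-1)a_i(x)$. For $|r|\le1$, convexity gives $e^{2r^2}-1\le(e^2-1)r^2\le7r^2$. ∎

### A.3 Proof of Lemma 2

If $|x|>\lambda$, the claimed lower bound is negative, and we take $\kappa_x=\mu$. Assume $|x|\le\lambda$, and put
$$q=\frac{m^3x^2}{p\lambda^2},\qquad w=\Big(\frac1{1-p}+q\Big)^{-1}.$$
Then $w\ge(1-p)/(1+q)\ge1-p-q$.

**A polynomial inequality.** Let $Q$ be a polynomial of degree at most $m$ that is non-negative on $[-\lambda,\lambda]$. The Fejér–Riesz theorem states that a non-negative trigonometric polynomial of degree at most $m$ equals $|\sum_{j=0}^mc_je^{\mathrm ij\vartheta}|^2$ for some complex $c_j$. Hence
$$Q(\lambda\cos\vartheta)=|D(\vartheta)|^2,\qquad D(\vartheta)=\sum_{j=0}^mc_je^{\mathrm i(j-m/2)\vartheta}.$$
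By Parseval's identity, $\bar Q:=\mathbb EQ(\lambda\cos\Theta)=\sum_j|c_j|^2$. For $m\ge2$,
$$\sum_{j=0}^m(j-m/2)^2=\frac{m(m+1)(m+2)}{12}\le\frac{m^3}4,$$
so $|D'|\le\frac12m^{3/2}\bar Q^{1/2}$.

The points $0$ and $-x$ correspond to angles that differ by $|\arcsin(x/\lambda)|\le2|x|/\lambda$. Therefore
$$\sqrt{Q(-x)}\le\sqrt{Q(0)}+\frac{m^{3/2}|x|}\lambda\sqrt{\bar Q}.$$
Cauchy–Schwarz now gives
$$Q(-x)\le\Big(\frac1{1-p}+q\Big)\big((1-p)Q(0)+p\bar Q\big)=\frac1w\int Q\,d\mu. \tag{8}$$

**Construction of the measure.** Consider the moment vectors, of orders $0,\dots,m$, of finite non-negative measures on $[-\lambda,\lambda]$. They form a convex cone, which is closed because the interval is compact and the total mass is one of the coordinates. Its dual cone consists of the polynomials of degree at most $m$ that are non-negative on the interval.

By (8), the functional $Q\mapsto\int Q\,d\mu-wQ(-x)$ is non-negative on this dual cone. By the separation theorem, it is represented by a non-negative measure $\nu_x$ on $[-\lambda,\lambda]$. Then $\kappa_x=\nu_x+w\delta_{-x}$ has the same moments as $\mu$ of orders $0,\dots,m$, and has the required atom.

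Finally, the admissible pairs $(x,\nu_x)$ form a compact set for the weak topology, since $w$ is continuous in $x$. A Borel selection therefore exists. ∎

### A.4 Proof of Lemma 3

**Sparsity.** We have $\theta_i=0$ exactly when $\xi_i'=-x_i$. Sum the bound of Lemma 2 over $i$.

**Bias.** Both $\mu$ and $\kappa_{x_i}$ are supported on $[-\lambda,\lambda]$ and have second moment $p\lambda^2/2$. Their moments agree up to order $m$. For $j>m$, their $j$-th moments differ by at most
$$2\lambda^{j-2}\cdot p\lambda^2/2\le p\,2^{-j}.$$

Let $f_i$ and $f$ be the densities of $\sqrt2\xi_i'+\epsilon_i$ and $\sqrt2\xi_i+\epsilon_i$ with respect to $\mathcal N(0,1)$. The atom of $\mu$ at zero gives $f\ge1-p\ge\frac12$. By (5), the $\chi^2$ divergence between the two laws is
$$\int\frac{(f_i-f)^2}f\,d\mathcal N(0,1)\le2\sum_{j>m}\frac{2^j\,p^24^{-j}}{j!}\le p^22^{-m}.$$
The two product laws thus have $\chi^2\le e^{b^2}-1\le2b^2$, and $L^1$ distance at most $\sqrt2\,b$.

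With $\Psi=\nabla P_{1/2}F$,
$$\mathbb E\nabla u(\theta)=\mathbb E\Psi(x+\xi'+\epsilon/\sqrt2),\qquad\nabla P_1\phi(x)=\mathbb E\Psi(x+\xi+\epsilon/\sqrt2).$$
Since $\|\Psi\|\le\sqrt2$, these vectors differ by at most $2b$.

**Variance.** Let $\theta^{(i)}$ be obtained by replacing $\xi_i'$ with an independent copy $\xi_i''$, and set $\Delta_i=\nabla u(\theta^{(i)})-\nabla u(\theta)$. Exchanging the two copies leaves $\|\Delta_i\|$ unchanged. Efron–Stein therefore gives
$$\operatorname{Var}\nabla u(\theta)\le\sum_i\mathbb E\big[\|\Delta_i\|^2\,\mathbf 1\{|\xi_i'|\le|\xi_i''|\}\big].$$
On the indicated event, $|\xi_i''-\xi_i'|\le2|\xi_i''|\le1$. Lemma 1(b) then gives $\|\Delta_i\|^2\le28(\xi_i'')^2a_i(\theta)$. As $\xi_i''$ is independent of $\theta$,
$$\operatorname{Var}\nabla u(\theta)\le28\cdot\frac{p\lambda^2}2\cdot\mathbb E\sum_ia_i(\theta)\le28p\lambda^2 .\qquad∎$$

### A.5 Proof of Lemma 4

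We have $\alpha T=J^2$ and $\alpha^2T=h\le1/(16J^2)$. In particular, $0<v_t\le v_0\le2$.

**One step.** Write $\mathbb E_t$ for expectation given the history before step $t$. Define
$$G(z)=\phi(x_t+\sqrt{v_t}\,z),\qquad U_t=P_{v_t}\phi(x_t),\qquad g_t=\sqrt{v_t}\,\nabla P_{v_t}\phi(x_t).$$
Then $G_0=U_t$, $G_1(z)=\langle g_t,z\rangle$ and $\|g_t\|\le1$.

Given the history and $\epsilon_t$, the score has mean $G(\epsilon_t)$ and second moment at most $2$. Clipping a number $r$ changes it by $(|r|-\frac12)_+\le r^2/2$. Hence, for some function $\beta$ with $|\beta|\le\alpha^2$,
$$\mathbb E_t[\rho_t\mid\epsilon_t]=\alpha G(\epsilon_t)+\beta(\epsilon_t),\qquad\mathbb E_t[\rho_t^2\mid\epsilon_t]\le2\alpha^2. \tag{9}$$

Formula (6) holds pointwise, so it applies even though $\rho_t$ depends on $\epsilon_t$. Since $|\rho_t|\le\frac12$,
$$U_{t+1}=\sum_{j\ge0}\rho_t^jG_j(\epsilon_t)\ge U_t+\rho_t\langle g_t,\epsilon_t\rangle-\rho_t^2K(\epsilon_t),\qquad K=\sum_{j\ge2}2^{2-j}|G_j|.$$
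Cauchy–Schwarz and $\sum_j\mathbb E_tG_j(\epsilon_t)^2\le1$ give $\mathbb E_tK(\epsilon_t)\le\sqrt{4/3}$. By (9),
$$\mathbb E_tU_{t+1}\ge U_t+\alpha\|g_t\|^2-\alpha^2-2\sqrt{4/3}\,\alpha^2\ge U_t+\alpha\|g_t\|^2-4\alpha^2 .$$
Summing over $t$ and using $|U_t|\le1$, we obtain
$$\Gamma^2:=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{2+4h}{J^2}\le\frac3{J^2}. \tag{10}$$

**Probability of $\mathcal A$.** By (9),
$$\mathbb E[v_0-v_{\hat t}]\le\sum_{t<T}\mathbb E[v_t\rho_t^2]\le4h.$$
Outside $\mathcal A$, the non-negative variable $v_0-v_{\hat t}$ exceeds $16h$. Markov's inequality gives $\mathbb P(\mathcal A)\ge3/4$.

**Gradient.** Condition on the run and on $\hat t$, with $\mathcal A$ holding. Over the last Gaussian draw, $\nabla P_1\phi(x)$ has mean $g_{\hat t}/\sqrt{v_{\hat t}}$, of norm at most $\|g_{\hat t}\|$. By Poincaré's inequality and Lemma 1(a), its variance is at most
$$2(v_{\hat t}-1)\le32h\le2/J^2.$$
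Combining this with (10) gives the bound $5/J^2$.

**Norm.** Split $x_t$ into the sum of the conditional means of its increments and a martingale. By (9),
$$\|\mathbb E_t[x_{t+1}-x_t]\|\le\sqrt2\,(\alpha\|g_t\|+\alpha^2),\qquad\mathbb E_t\|x_{t+1}-x_t\|^2\le4\alpha^2d .$$
For every $t\le T$, the first part has $L^2$ norm at most $\sqrt2(\alpha T\Gamma+h)\le3J$. The martingale has second moment at most $4hd$. Thus $\mathbb E\|x_t\|^2\le18J^2+8hd$. On $\mathcal A$, the last centered Gaussian draw adds at most $16hd$ to the second moment. ∎

### A.6 Proof of Theorem 1

The chosen parameters satisfy $p\le\frac18$, $\lambda\le\frac12$, $m\ge2$ and $T\ge16J^6$. Moreover,
$$p\lambda^2=\frac1\Lambda\le\frac1{J^2},\qquad b=p\sqrt d\,2^{-m/2}\le\frac1{8J}.$$
Lemmas 3 and 4 therefore apply.

**Success of an attempt.** By (3) and the choice of $T$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\theta\|_0\big]\le\frac k8+m^3\Lambda\Big(18J^2+\frac{24J^4d}T\Big)\le\frac k8+\frac k{16}+\frac k{16}=\frac k4 .$$
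By Markov's inequality, an attempt succeeds with probability at least $\frac34-\frac14=\frac12$.

**Accuracy.** The bias and variance bounds of Lemma 3 give
$$\mathbb E\big[\|\nabla u(\theta)\|^2\mid x\big]\le\Big(\|\nabla P_1\phi(x)\|+\frac1{4J}\Big)^2+\frac{28}{J^2}.$$
By Lemma 4 and the triangle inequality in $L^2$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\nabla u(\theta)\|^2\big]\le\frac{(\sqrt5+1/4)^2+28}{J^2}\le\frac{35}{J^2}.$$
The first successful attempt has the law of one attempt conditioned on success. Its mean squared gradient is thus at most $70/J^2$.

Condition (3) implies $k^2\ge d$, so all attempts fail with probability at most $2^{-m}\le J^{-2}$. In that case, $\|\nabla u(0)\|\le1$. Altogether,
$$\mathbb E\|\nabla u(\hat\theta)\|^2\le71/J^2\le\eta^2.$$
Restoring units multiplies gradients by $B/\sigma$, which gives the stated accuracy.

**Episodes and range of $k$.** Each attempt uses $NT$ episodes. The stated count follows from $N\le1+C/B^2$ and $\Lambda\le32d/k+J^2$.

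Condition (3) is equivalent to the pair of inequalities
$$\frac k{J\sqrt d}\ge96\,m^{3/2},\qquad\frac k{J^4}\ge288\,m^3 .$$
If $z\ge1$ denotes either left-hand side, then $kJ/\sqrt d\le zJ^5$, so $m=O(\log(zJ))$. The inequalities therefore hold once their left-hand sides exceed sufficiently large universal multiples of $\log^{3/2}J$ and $\log^3J$, respectively. ∎

### A.7 Proof of Theorem 2

**Estimation error.** Given $\theta_t$, the vectors $y_i\epsilon_i$ are independent with mean $\nabla u(\theta_t)$. Since $\mathbb Ee^{\|\epsilon\|_\infty^2/4}\le\sqrt2\,d$, Jensen's inequality gives $\mathbb E\|\epsilon\|_\infty^2\le4\log(2d)$. Hence
$$\mathbb E\|y_i\epsilon_i-\nabla u(\theta_t)\|_\infty^2\le4\,\mathbb E\|y_i\epsilon_i\|_\infty^2\le32\log(2d).$$
By (7), the error $\delta_t=\|\hat g_t-\nabla u(\theta_t)\|_{(s)}$ satisfies
$$\mathbb E\delta_t^2\le256\,s\log^2(2d)/n\le J^{-2}.$$

**Rounding error.** Condition on $\theta_t$ and $w_t$, and let $\zeta=\operatorname{round}(w_t/2)-w_t/2$. Its entries are independent and centered, with $|\zeta_i|\le1$ and $\mathbb E\zeta_i^2\le|w_{t,i}|/(2J)$.

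Put $r=\|w_t\|/(2J)$. By (5) and $\sum_{j\ge2}1/j!<1$, the $\chi^2$ divergence of the law of $\zeta+\epsilon$ from that of $\epsilon$ is
$$\prod_i\Big(1+\sum_{j\ge2}\frac{(\mathbb E\zeta_i^j)^2}{j!}\Big)-1\le e^{r^2}-1 .$$
Since $|F|\le1$,
$$\big|\mathbb E_\zeta u(\theta_{t+1})-u(\theta_t+w_t/2)\big|\le\min\Big\{2,\sqrt{e^{r^2}-1}\Big\}\le2r=\frac{\|w_t\|}J. \tag{11}$$

**Ascent.** The gradient of $u$ is $2$-Lipschitz by Lemma 1(a). Also, $\langle\nabla u(\theta_t),w_t\rangle\ge\|w_t\|^2-\delta_t\|w_t\|$. Together with (11), these facts give
$$\mathbb E_\zeta u(\theta_{t+1})-u(\theta_t)\ge\frac{\|w_t\|^2}4-\|w_t\|\Big(\frac{\delta_t}2+\frac1J\Big)\ge\frac{\|w_t\|^2}8-2\Big(\frac{\delta_t}2+\frac1J\Big)^2 .$$
Taking expectations and summing,
$$\frac1T\sum_{t<T}\mathbb E\|w_t\|^2\le\frac{16}T+\frac{36}{J^2}\le\frac{64}{J^2}.$$
As $\|\nabla u(\theta_t)\|_{(s)}\le\|w_t\|+\delta_t$, it follows that $\mathbb E\|\nabla u(\theta_{\hat t})\|_{(s)}^2\le81/J^2$.

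**Sparsity.** Step $t$ changes coordinate $i$ with conditional probability at most $J|w_{t,i}|/2$. Since $w_t$ is $s$-sparse,
$$\mathbb E\|\theta_{\hat t}\|_0\le\frac{J\sqrt s}2\sum_{t<T}\mathbb E\|w_t\|\le4\sqrt s\,T\le8\sqrt s\,J^2\le\frac k2 .$$
An attempt thus succeeds with probability at least $\frac12$, and all attempts fail with probability at most $J^{-2}$. Conditioning on success as in A.6 gives
$$\mathbb E\|\nabla u(\hat\theta)\|_{(s)}^2\le163/J^2\le\eta^2.$$
The number of episodes is at most $\lceil2\log_2J\rceil\,TnN$. ∎

### A.8 Proof of Theorem 3

**The instances.** Let $a=10\eta\le\frac14$. For $\omega\in\{\pm1\}^d$, define
$$S_\omega(z)=\frac1{\sqrt d}\sum_i\omega_i\sin z_i,\qquad F_\omega=\tfrac12\sin(aS_\omega),\qquad u_\omega=P_1F_\omega .$$

Let $\theta$ be $k$-sparse with $k\le d/2$. Let $Z$ be its set of zero coordinates, and put $X=\sum_i\omega_i\sin\theta_i$. The derivative of $u_\omega$ at $\theta$ along the unit vector $|Z|^{-1/2}\sum_{i\in Z}\omega_ie_i$ equals
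$$\frac a2\sqrt{\frac{|Z|}d}\;\mathbb E\Big[\cos\big(aS_\omega(\theta+\epsilon)\big)\cdot\frac1{|Z|}\sum_{i\in Z}\cos\epsilon_i\Big].$$
The average over $Z$ lies in $[-1,1]$ and has mean $e^{-1/2}$. The variable $S_\omega(\theta+\epsilon)$ has mean $e^{-1/2}X/\sqrt d$ and variance at most $1$. Using $0\le1-\cos r\le r^2/2$ and $|Z|\ge d/2$, we get
$$\|\nabla u_\omega(\theta)\|\ge\frac a{2\sqrt2}\Big(e^{-1/2}-\frac{a^2}2-\frac{a^2X^2}{2d}\Big).$$
This bound is affine in $X^2$. Hence, even for random $(\omega,\theta)$,
$$\frac{a^2\,\mathbb EX^2}d\le\frac12\quad\Longrightarrow\quad\mathbb E\|\nabla u_\omega(\theta)\|\ge0.11\,a=1.1\,\eta. \tag{12}$$

**Part (a).** Use this construction on the first $s$ coordinates, with $s$ in place of $d$, any fixed $\omega$, and noiseless returns. For every $k$-sparse $\theta$ we have $|X|\le k$, so $a^2X^2/s\le4/9$. By (12), the gradient has norm greater than $\eta$. It is supported on $s$ coordinates, which proves (a).

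**Part (b): the observations.** We compare instances that differ in one sign, as in Assouad's method; see Shamir [2013] for its use with function values.

Draw $\omega$ uniformly and let $R=\max\{1,\sqrt C/B\}$. Suppose first that an episode at $z$ returns a fresh value in $\{\pm R\}$ with mean $F_\omega(z)$. Let $\mathcal H$ be the transcript, including the algorithm's random seed. Let $\omega^{(i)}$ be $\omega$ with sign $i$ flipped.

If episode $t$ is run at $z_t$ and returns $Rr_t$, the log-likelihood ratio of $\omega$ against $\omega^{(i)}$ is
$$\ell_i=\sum_t\log\frac{1+r_tF_\omega(z_t)/R}{1+r_tF_{\omega^{(i)}}(z_t)/R}.$$
We have $|F_\omega|\le\frac12$ and $|F_\omega-F_{\omega^{(i)}}|\le a/\sqrt d$. Each summand is therefore at most $\beta=2a/(R\sqrt d)$ in absolute value. Its mean, given $\omega$ and the past, is a Kullback–Leibler divergence. The $\chi^2$ bound places this mean between $0$ and $\frac43a^2/(R^2d)\le\beta^2$.

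Put $V=M\beta^2$. Then $\ell_i$ is the sum of a martingale term $W_i$ and a term in $[0,V]$. Hoeffding's lemma gives $\mathbb Ee^{\gamma W_i}\le e^{\gamma^2V/2}$ for all real $\gamma$. Averaging over $\gamma\sim\mathcal N(0,1/(2V))$ yields
$$\mathbb Ee^{W_i^2/(4V)}\le\sqrt2.$$

**Information about each sign.** Let $b_i=\mathbb E[\omega_i\mid\mathcal H,(\omega_j)_{j\ne i}]$. By Bayes' rule,
$$|b_i|=\tanh\frac{|\ell_i|}2\le\frac{|W_i|}2+\min\Big\{1,\frac V2\Big\}\le\frac{|W_i|}2+\sqrt{\frac V2}.$$
Thus $b_i^2\le W_i^2/2+V$, and $\mathbb Ee^{b_i^2/(2V)}\le\sqrt{2e}\le e$.

Let $Y$ be the sum of the $k$ largest values of $|b_i|$. By convexity,
$$\exp\Big(\frac{\mathbb EY^2}{2Vk^2}\Big)\le\mathbb E\,\frac1k\sum_{i=1}^de^{b_i^2/(2V)}\le\frac{ed}k .$$
Therefore
$$\mathbb EY^2\le2Vk^2\log(ed/k). \tag{13}$$

**Correlation of the output with the signs.** Put $c_i=\sin\hat\theta_i$, $X=\sum_i\omega_ic_i$ and $X_{-i}=X-\omega_ic_i$. The product $c_iX_{-i}$ is a function of $\mathcal H$ and $(\omega_j)_{j\ne i}$. At most $k$ of the $c_i$ are non-zero, and $Y\le k$. Hence
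$$\mathbb EX^2=\mathbb E\sum_ic_i^2+\sum_i\mathbb E[b_ic_iX_{-i}]\le k+\mathbb E\big[Y(|X|+1)\big]\le2k+\tfrac12\mathbb EY^2+\tfrac12\mathbb EX^2 .$$
This gives $\mathbb EX^2\le4k+\mathbb EY^2$. By (13), the value of $M$, and $R^2\ge\frac12(1+C/B^2)$,
$$\frac{a^2\,\mathbb EX^2}d\le\frac{4a^2k}d+\frac{8Ma^4k^2\log(ed/k)}{R^2d^2}\le\frac18+0.16<\frac12 .$$
Now (12) gives $\mathbb E\|\nabla u_\omega(\hat\theta)\|\ge1.1\,\eta$.

If $C\ge B^2$, the returns have variance at most $R^2=C/B^2$ in our units. Every instance is then admissible, and some fixed $\omega$ proves (b).

**The case $C<B^2$.** Here $R=1$, and we move the noise into the fitness. Partition $\mathbb R^d$ into cubes of side $\delta$. Given $\omega$, assign to each cube an independent sign whose mean is the value of $F_\omega$ at its center. Let $F$ equal that sign on the cube, and let returns be noiseless. Every realization satisfies both assumptions.

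A first visit to a cube gives an observation of the form analyzed above, with $z_t$ replaced by the center. A repeated visit contributes zero to $\ell_i$. The same argument therefore gives $\mathbb E\|\nabla u_\omega(\hat\theta)\|\ge1.1\,\eta$ for every $\delta$.

Let $\bar F=\mathbb E[F\mid\omega,\mathcal H]$. By Jensen's inequality,
$$\mathbb E\|\nabla P_1F(\hat\theta)\|\ge\mathbb E\|\nabla P_1\bar F(\hat\theta)\|.$$
On an unvisited cube, $\bar F$ equals the value of $F_\omega$ at the center. Since $F_\omega$ is $1$-Lipschitz, $|\bar F-F_\omega|\le\delta\sqrt d$ there. The visited cubes have total volume at most $M\delta^d$, and the gradient of the standard Gaussian density has norm at most $1$. With Lemma 1(a), this gives
$$\sup_\theta\|\nabla P_1\bar F(\theta)-\nabla u_\omega(\theta)\|\le\delta\sqrt d+2M\delta^d .$$
Choose $\delta$ so that the right-hand side is below $0.1\,\eta$. Then $\mathbb E\|\nabla P_1F(\hat\theta)\|>\eta$ on average over $F$, and hence for some fixed $F$. ∎
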